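# Manifold Regularized SIR without Root-n Convergence: The Worst-Case Rate of the Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold regularized Sliced Inverse Regression (SIR) maximizes an objective that converges at rate root-n. This paper determines how slowly the estimated subspace can converge when the population maximizer is unique. For $p$ predictors and $k$ directions with $p\ge\max(3,k^4)$, the worst-case rate is $n^{-\alpha}$ with $\alpha=p^{-\Theta(k^2)}$. We also construct Gaussian mixture models in which the standard SIR recovers the true subspace at rate root-n, while the regularized SIR recovers it at the exact rate $n^{-1/(4(p-k)+2)}$. The lower bounds rest on an identity that encodes any system of quadratic equations in the objective. The same identity shows that the optimization problem is complete for the existential theory of the reals and, under the exponential time hypothesis, has complexity $p^{\Theta(k^2)}$.

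## 1 Introduction

Sufficient dimension reduction (SDR) looks for the smallest subspace $V$ such that the response $Y$ depends on the predictors $X\in\mathbb R^p$ only through their projection on $V$. Sliced inverse regression (SIR) [12] estimates this SDR subspace from a generalized eigenproblem. When the population problem has a unique solution, there is an eigengap, and the subspace inherits the root-n rate of the matrices.

Bian and Tao [3] added a graph Laplacian penalty to SIR and proved that the two matrices in the penalty converge at rate root-n. However, the penalty has its own normalization, so the new objective has two different denominators and is no longer an eigenproblem. Since the method outputs a subspace, it is natural to ask whether the root-n rate still passes to the subspace and, if not, which rate does.

We show that the rate can be lost for every positive weight of the penalty, and we determine the worst loss up to the constant in the exponent $k^2$. Our counterexamples have smooth positive densities, and their unique population maximizer is the true SDR subspace. The main tool is an identity that writes the objective as a squared eigenvector residual. We combine it with a construction that realizes prescribed matrices exactly, up to scale, as the population matrices of a regression model.

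Slow rates caused by a singular Hessian are known for other estimators, e.g., smeary Fréchet means [6] and projected means [16]. The issue here is how flat this particular objective can be. For related problems, the order of growth at an optimum does not depend on the dimension: it is two for homogeneous quadratic trace objectives on the Stiefel manifold [13], and at most four for a quadratic on a quadric [19]. General Łojasiewicz inequalities [2,8,10] give bounds exponential in the number $k(p-k)$ of variables, whereas our bound is polynomial in $p$. On the computational side, algorithms for $k=1$ are studied in [18,20]. General quadratic programs on the Grassmann manifold are NP-hard [11,17], but these reductions do not produce objectives of the present form.

Section 2 recalls the regularized SIR and derives the identity. Section 3 gives the convergence rates, and Section 4 treats the complexity of the optimization. Two examples are worked out in Section 5. The lemmas are proved in Section 6, and conclusions are drawn in Section 7.

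## 2 The Regularized SIR Objective

Throughout, $1\le k<p$, and $\mathcal G_{pk}$ is the Grassmann manifold of $k$-dimensional subspaces of $\mathbb R^p$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_V$ for the orthogonal projector on $V$, and $d(V,V')=\|P_V-P_{V'}\|$. The samples $\{x_i,y_i\}_{i=1}^n$ are i.i.d., and $Y$ takes finitely many values, which are the slices.

### 2.1 Manifold Regularized SIR

Let $\hat\Sigma$ and $\hat\Gamma$ be the sample versions of $\Sigma=\mathrm{Cov}(X)$ and $\Gamma=\mathrm{Cov}(E(X|Y))$. Given a kernel $\phi$ and weights $W_{ij}=\phi(\|x_i-x_j\|)$, the penalty of [3] uses

$$\hat S=\frac{1}{n(n-1)}\sum_{i,j}W_{ij}x_ix_i^T,\qquad \hat Q=\frac1{2n(n-1)}\sum_{i,j}W_{ij}(x_i-x_j)(x_i-x_j)^T .$$

With $X'$ an independent copy of $X$, their limits are

$$S=E\big(\phi(\|X-X'\|)XX^T\big),\qquad Q=\tfrac12E\big(\phi(\|X-X'\|)(X-X')(X-X')^T\big). \tag{1}$$

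For a weight $\eta>0$ and any basis matrix $B$ of $V$, the population objective is

$$F(V)=\mathrm{tr}\big((B^T\Sigma B)^{-1}B^T\Gamma B\big)-\eta\,\mathrm{tr}\big((B^TSB)^{-1}B^TQB\big). \tag{2}$$

The sample objective $\hat F$ uses the four sample matrices instead. The regularized SIR estimator $\hat V$ is any measurable global maximizer of $\hat F$.

### 2.2 Residual Form of the Objective

For symmetric matrices $\Gamma_0,S_0,Q_0$ with $S_0\succ0$, consider the instance of (2) given by

$$F_0(V)=\mathrm{tr}(B^T\Gamma_0B)-\mathrm{tr}(s^{-1}B^TQ_0B),\qquad B^TB=I,\quad s=B^TS_0B. \tag{3}$$

Suppose that for some square matrix $A$, not necessarily symmetric,

$$\Gamma_0+S_0=A+A^T,\qquad Q_0=A^TA. \tag{4}$$

Expanding the square gives $\|(AB-Bs)s^{-1/2}\|^2=\mathrm{tr}(s^{-1}B^TQ_0B)-2\,\mathrm{tr}(B^TAB)+\mathrm{tr}(s)$. Therefore

$$F_0(V)=-\big\|(AB-Bs)s^{-1/2}\big\|^2. \tag{5}$$

Thus $F_0\le0$, and $-F_0$ is within constant factors of $\|AB-Bs\|^2$. It vanishes exactly when $V$ is invariant under $A$ and $B^T(S_0-A)B=0$. The last condition holds about $k^2/2$ scalar equations, and the next lemma shows that most of them can be chosen freely.

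**Lemma 2.1** *Let $\pi_1,\dots,\pi_r$ be polynomials of degree at most two on $\mathbb R^\nu$, where $r\le\binom{k-1}2$ and $p\ge k(\nu+1)$. There are positive definite $\Gamma_0,S_0,Q_0$ satisfying (4), and a smooth embedding $z\mapsto V(z)$ of the unit sphere of $\mathbb R^\nu$ in $\mathcal G_{pk}$, such that*

$$\{V:F_0(V)=0\}=\{V(z):\pi_1(z)=\dots=\pi_r(z)=0\},\qquad -F_0(V(z))\le C\sum_j\pi_j(z)^2 .$$

*For rational $\pi_j$, the matrices are rational and computable in polynomial time.*

**Remark 2.1** Every compact real algebraic set is homeomorphic to the solution set of a quadratic system on a sphere: apply an inverse stereographic projection and introduce variables for monomials. So every nonempty such set occurs, up to homeomorphism, as the set of maximizers of (2). For the standard SIR, the set of maximizers is always a Grassmann manifold, possibly a point.

## 3 Convergence of the Subspace

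We fix any weight $\eta>0$ and work under the following conditions. They allow both the heat kernel and the kernel $\phi(t)=1(t<\varepsilon)$.

**Conditions 3.1** *The kernel is measurable and continuous at $0$, with $0\le\phi\le1$, $\phi(0)=1$ and $\int_{\mathbb R^p}\|u\|^2\phi(\|u\|)du<\infty$. The distribution satisfies $E\|X\|^4<\infty$ and $\Sigma,S\succ0$, and $F$ has a unique maximizer $V_0$.*

All four sample matrices are then within $O_P(n^{-1/2})$ of their limits. For $\hat S$ and $\hat Q$, this follows from the variance bounds in [3]. We write $\xi_n=\Omega_P(r_n)$ if for every $\varepsilon>0$ there is $c>0$ with $\liminf_n P(\xi_n\ge cr_n)\ge1-\varepsilon$.

We say that an objective $F$ has *growth of order* $\kappa$ if, for some $c>0$,

$$F(V_0)-F(V)\ge c\,d(V,V_0)^\kappa\quad\text{for all }V .$$

It is *flat of order* $\kappa$ if $F(V_0)-F(V(t))=O(|t|^\kappa)$ along some smooth curve with $V(0)=V_0$ and nonzero velocity at $0$. The first three lemmas are deterministic.

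**Lemma 3.1** *Let $\Delta=(2ep/k)^{4k^2}$. Every objective (2) with $\Sigma,S\succ0$ and a unique maximizer has growth of order $\Delta+2$.*

**Lemma 3.2** *Let $\ell=p-k+1$. There are $V_0\in\mathcal G_{pk}$ and $S_0,Q_0\succ0$ such that (3), with $\Gamma_0=P_{V_0}/4$, has the unique maximizer $V_0$, has growth of order $2\ell$, and is flat of order $2\ell$.*

**Lemma 3.3** *Let $k\ge4$, $p\ge k^3$, $L=\lfloor(k-1)(k-2)/6\rfloor$ and $m=\lceil p/k^3\rceil$. There are $\Gamma_0,S_0,Q_0\succ0$ such that (3) has a unique maximizer and is flat of order $4(2m)^L$.*

The matrices in (2) all come from one distribution, so it is not evident that these objectives occur in regression. An approximate construction would not suffice, because a small perturbation destroys flatness. The next lemma gives an exact one.

**Lemma 3.4** *Let $p\ge3$, $\Gamma_0\succeq0$, $S_0,Q_0\succ0$ and $V_0\in\mathcal G_{pk}$. There is a distribution of $(X,Y)$, with $X$ a finite mixture of nondegenerate Gaussians and $EX=0$, whose SDR subspace is $V_0$ and for which*

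$$Q=c_1Q_0,\qquad S=c_2S_0,\qquad \Sigma=c_3I,\qquad \Gamma=\frac{\eta c_1c_3}{c_2}\Gamma_0 \tag{6}$$

*with $c_1,c_2,c_3>0$. In particular, $F=(\eta c_1/c_2)F_0$.*

**Lemma 3.5** *Assume Conditions 3.1 and let $\kappa\ge2$.*

*(a) If $F$ has growth of order $\kappa$, then $d(\hat V,V_0)=O_P(n^{-1/(2\kappa-2)})$. This also holds for $\eta=0$.*

*(b) If $F$ is flat of order $\kappa$, the distribution is the one constructed in Lemma 3.4, and $V_0\subseteq\mathrm{range}(\Gamma)$, then $d(\hat V,V_0)=\Omega_P(n^{-1/(2\kappa-2)})$.*

These lemmas, which are proved in Section 6, yield the two convergence theorems.

**Theorem 3.1** *For all $p\ge3$ and $1\le k<p$, there is a distribution satisfying Conditions 3.1, with Gaussian mixture predictors and SDR subspace $V_0$, such that the standard SIR estimates $V_0$ at rate root-n, while $d(\hat V,V_0)$ is both $O_P$ and $\Omega_P$ of*

$$n^{-1/(4(p-k)+2)} .$$

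*Proof.* Apply Lemma 3.4 to the matrices and the subspace of Lemma 3.2. Both parts of Lemma 3.5 hold with $\kappa=2(p-k+1)$. Since $\Sigma^{-1}\Gamma$ is a positive multiple of $P_{V_0}$, the standard SIR objective is a positive multiple of $k-d(V,V_0)^2/2$. Lemma 3.5(a) with $\kappa=2$ gives its root-n rate. ∎

Let $\alpha(p,k)$ be the supremum of all $\alpha$ such that $d(\hat V,V_0)=O_P(n^{-\alpha})$ for every distribution satisfying Conditions 3.1.

**Theorem 3.2** *We always have $\alpha(p,k)\ge(8p/k)^{-4k^2}$. For $k\ge4$ and $p\ge k^3$, we have $\alpha(p,k)\le(2p/k^3)^{-\lfloor(k-1)(k-2)/6\rfloor}$. For all $p\ge\max(3,k^4)$,*

$$p^{-12k^2}\le\alpha(p,k)\le p^{-k^2/64}. \tag{7}$$

*The same bounds hold if we allow only Gaussian mixture predictors and require $V_0$ to be the SDR subspace.*

*Proof.* Lemmas 3.1 and 3.5(a) give $\alpha\ge1/(2\Delta+2)$, and $2\Delta+2\le4\Delta\le(8p/k)^{4k^2}$. Lemmas 3.3, 3.4 and 3.5(b) give $\alpha\le1/(8(2m)^L-2)\le(2p/k^3)^{-L}$.

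The left side of (7) follows from $8p\le p^3$. For $k\ge4$, the right side follows from $2p/k^3\ge p^{1/4}$ and $L\ge k^2/16$. For $k\le3$, Theorem 3.1 gives $\alpha\le1/p$, which suffices. ∎

**Remark 3.1** These are worst-case results, and they are compatible with the matrix convergence in [3]. If the Hessian at $V_0$ is nonsingular, Lemma 3.5(a) gives the root-n rate. By Sard's theorem, this holds for almost every symmetric $\Gamma$ when the other matrices are fixed. The loss is due to the second denominator. If $S$ is replaced by $\Sigma$ in (2), the problem is an eigenproblem for $(\Gamma-\eta Q,\Sigma)$, and uniqueness alone gives the root-n rate.

## 4 Complexity on the Grassmann Manifold

The conjugate gradient method used in [3] is a local method. To measure the cost of global optimization, consider the following decision problem. The input consists of $k$, rational symmetric matrices $\Sigma,S\succ0$ and $\Gamma,Q$, and rationals $\eta>0$ and $\theta$. The question is whether $\max_VF(V)\ge\theta$.

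The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and it contains NP. We use three known results.

- **Few quadratics** [7, Theorem 1.2]: let $g$ be an integer polynomial of degree $D$ in $r$ integer quadratic functions of $\nu$ variables. Whether $g$ has a real zero can be decided with $(D\nu)^{O(r)}$ arithmetic operations, on integers at most $(D\nu)^{O(r)}$ times as long as the input.
- **Many quadratics** [15]: deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete.
- **Cliques** [5]: under the exponential time hypothesis (ETH), no algorithm detects an $r$-clique in a $\nu$-vertex graph in time $f(r)\nu^{o(r)}$, for any computable $f$.

**Theorem 4.1** *The decision problem is $\exists\mathbb R$-complete, even for $\Sigma=I$, $\eta=1$, $\theta=0$ and $\Gamma,Q\succ0$. For input length $N$, it can be solved in time $p^{O(k^2)}N^{O(1)}$. Under ETH, it cannot be solved in time $f(k)N^{o(k^2)}$ for any computable $f$.*

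*Proof.* Put $s=B^TSB$. The answer is yes exactly when there are $B$ and a scalar $w$ with

$$B^T\Sigma B=I,\qquad \det(s)\big(\mathrm{tr}(B^T\Gamma B)-\theta-w^2\big)=\eta\,\mathrm{tr}\big(\mathrm{adj}(s)B^TQB\big).$$

The sum of the squared residuals is a polynomial of degree $O(k)$ in $O(k^2)$ quadratic functions of $pk+1$ variables. So [7] gives the running time. Taking the entries of $s^{-1}$ as extra variables gives a system of polynomial size, so the problem is in $\exists\mathbb R$.

For hardness, add a slack variable to turn the unit ball in [15] into a unit sphere, and apply Lemma 2.1. Then $\max F_0\ge0$ exactly when the system has a solution.

Finally, take a graph on $\{1,\dots,\nu\}$ and $r\le\nu$. Let $H_{ij}=0$ if $ij$ is an edge, and let $H_{ij}=1$ otherwise, including when $i=j$. For $a=1,\dots,r$, introduce $x_a\in\mathbb R^\nu$ and $t_a\in\mathbb R$ with

$$\sum_ix_{ai}=1,\qquad \sum_ix_{ai}^2=1,\qquad \sum_i i\,x_{ai}^2=t_a,\qquad \sum_i i^2x_{ai}^2=t_a^2 .$$

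These equations imply $\sum_i(i-t_a)^2x_{ai}^2=0$. Hence they hold exactly when $t_a$ is a vertex and $x_a=e_{t_a}$. The further equation $\sum_{a<b}x_a^THx_b=0$ says that the vertices $t_a$ form an $r$-clique.

All solutions have norm at most $2\nu^2$. After rescaling and adding a slack variable, Lemma 2.1 encodes these $4r+1$ equations with $k=O(\sqrt r)$ and $N=\nu^{O(1)}$. A running time $f(k)N^{o(k^2)}$ would therefore contradict [5]. ∎

By Lemma 3.4, each of these hard instances is, up to a positive factor, the population objective of a regression model with the heat kernel.

## 5 Examples

This section gives two instances of (5) that can be checked by hand.

### 5.1 Three Predictors

For $p=3$ and $k=1$, the construction of Lemma 3.2 uses $A=I-e_1e_3^T/4$ and

$$\Gamma_0=\begin{pmatrix}1&0&0\\0&\frac34&0\\0&0&\frac34\end{pmatrix},\quad S_0=\begin{pmatrix}1&0&-\frac14\\0&\frac54&0\\-\frac14&0&\frac54\end{pmatrix},\quad Q_0=\begin{pmatrix}1&0&-\frac14\\0&1&0\\-\frac14&0&\frac{17}{16}\end{pmatrix}.$$

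Subtracting $3I/4$ from $\Gamma_0$ makes it rank one and changes the objective only by a constant. The unique maximizer is the line through $e_1$. On the line through $(1,t,t^2)^T$, the displayed matrices give

$$F_0=-\frac{t^6(1+2t^2)}{4(1+t^2+t^4)(4+3t^2+5t^4)} .$$

The resulting rate is $n^{-1/10}$, although both denominators are well conditioned. For $p=256$ and $k=9$, dimensions that occur in the USPS experiment of [3], the same construction gives $n^{-1/990}$.

### 5.2 Independent Sets

Let $A=\mathrm{diag}(1,\dots,p)$, let $H$ be the adjacency matrix of a graph, and let $\delta>0$ be small. Take $S_0=A+\delta H$, $\Gamma_0=A-\delta H$ and $Q_0=A^2$. The invariant subspaces of $A$ are the coordinate subspaces. By (5), the zeros of $F_0$ correspond exactly to the independent sets of size $k$.

## 6 Proofs of Lemmas

**Proof of Lemma 2.1** Split $\mathbb R^p=E_0\oplus E_1\oplus\dots\oplus E_k$ into coordinate blocks, with $\dim E_i=\nu+1$ for $i\ge1$. Let $A$ equal $(i+1)I$ on $E_i$, and let $J=\mathrm{diag}(-1,I_\nu)$. Define a symmetric block matrix $H$ by

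$$H_{00}=I,\qquad H_{ii}=H_{1i}=H_{i1}=J\quad(1\le i\le k).$$

Assign each polynomial $\pi$ its own pair $2\le i<j\le k$, and let $H_{ij}=H_{ji}$ be the symmetric matrix with $(1,z^T)H_{ij}(1,z^T)^T=\pi(z)$. All other blocks are zero. Choose a rational $\delta>0$ with $\delta\|H\|<1$, and put

$$S_0=A+\delta H,\qquad \Gamma_0=A-\delta H,\qquad Q_0=A^2 .$$

These matrices are positive definite and satisfy (4). Let $V(z)$ be spanned by the copies of $(1,z^T)^T/\sqrt2$ in $E_1,\dots,E_k$.

For this basis $B$, every entry of $B^THB$ is $0$ or some $\pi_j(z)/2$, and $AB-Bs=-\delta B(B^THB)$. So (5) gives the stated inequality, and $F_0(V(z))=0$ exactly when all $\pi_j(z)$ vanish.

Conversely, let $F_0(V)=0$. Then $V$ is invariant under $A$, so $V=\bigoplus_i(V\cap E_i)$, and the bilinear form $H$ vanishes on $V$. Since $H_{00}=I$, we have $V\cap E_0=0$. Since $J$ is positive definite on a hyperplane, $\dim(V\cap E_i)\le1$ for $i\ge1$. As $\dim V=k$, each of these intersections is a line, spanned by some $(1,z_i^T)^T$ with $\|z_i\|=1$. The block $H_{1i}$ gives $z_1^Tz_i=1$. Hence all $z_i$ are equal, and $V=V(z_1)$. ∎

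**Proof of Lemma 3.1** We bound the ramification of a curve of critical points, in the spirit of [8]. As in [1,7], the critical equations become linear in the original variables once a few auxiliary variables are fixed.

After a rotation, the subspaces near $V_0$ are spanned by $B=\binom{I_k}{Z}$, with $Z=0$ at $V_0$. Let $G(Z)$ be $F(V_0)$ minus the value of $F$ at this subspace. It is a rational function, positive for real $Z\ne0$. By compactness, it suffices to prove $G(Z)\ge c\|Z\|^{\Delta+2}$ near $0$. Define

$$G_\lambda(Z)=G(Z)-\lambda\|Z\|^2-\lambda^3\,\mathrm{tr}(T^TZ).$$

By the theorems of Sard and Fubini, we can fix a matrix $T$ such that, for almost every $\lambda>0$, all real critical points of $G_\lambda$ are nondegenerate.

Choose a minimizer $Z(\lambda)$ of $G_\lambda$ on $\{\|Z\|\le1\}$ that depends semialgebraically on $\lambda$ [4]. Since $G_\lambda(Z(\lambda))\le0$, we have $Z(\lambda)\to0$ as $\lambda\to0$. So $Z(\lambda)$ is a critical point for small $\lambda$. By Puiseux's theorem, $Z(\lambda)=\zeta(\lambda^{1/\rho})$ for a positive integer $\rho$ and a map $\zeta$ holomorphic near $0$, with $\zeta(0)=0$. Take $\rho$ minimal. We claim that $\rho\le\Delta$.

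The identity $\nabla G(\zeta(\tau))=2\tau^\rho\zeta(\tau)+\tau^{3\rho}T$ extends to small complex $\tau$. The Hessian determinant $\det(\nabla^2G(\zeta(\tau))-2\tau^\rho I)$ is not identically zero, so it has no zero in a small punctured disc. By the minimality of $\rho$, the series $\zeta(\omega\tau)$ with $\omega^\rho=1$ are distinct. Hence, for small $\lambda>0$, the rational function $G_\lambda$ has $\rho$ distinct nondegenerate complex critical points near $0$.

Put $\sigma=B^T\Sigma B$, $\gamma=B^T\Gamma B$, $s=B^TSB$ and $q=B^TQB$. Introduce four $k\times k$ matrix variables by

$$\sigma M_1=I,\qquad \sigma M_2=\gamma M_1,\qquad sM_3=I,\qquad sM_4=qM_3. \tag{8}$$

With $[\cdot]$ denoting the last $p-k$ rows, the critical equations are

$$2\big[\Gamma BM_1-\Sigma BM_2-\eta QBM_3+\eta SBM_4\big]+2\lambda Z+\lambda^3T=0. \tag{9}$$

Near $Z=0$, (8) determines the $M_i$ from $Z$. So the $\rho$ critical points give isolated solutions of (8) and (9).

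There are $N_1=k(p-k)$ equations of bidegree at most $(1,1)$ in $(Z,M)$, and $N_2=4k^2$ equations of bidegree at most $(2,1)$. The multihomogeneous Bézout theorem [14] bounds the number of isolated solutions by the coefficient of $a^{N_1}b^{N_2}$ in $(a+b)^{N_1}(2a+b)^{N_2}$. Since $(N_1+N_2)/N_2\le p/k$, we get

$$\rho\le2^{N_2}\binom{N_1+N_2}{N_2}\le(2ep/k)^{4k^2}=\Delta .$$

It follows that $\|Z(\lambda)\|=O(\lambda^{1/\Delta})$. From $G_\lambda(Z)\ge G_\lambda(Z(\lambda))$ and $G\ge0$, we obtain, for $\|Z\|\le1$ and small $\lambda$,

$$G(Z)\ge\lambda\|Z\|^2-\lambda\|Z(\lambda)\|^2-2\lambda^3\|T\|\ge\lambda\|Z\|^2-C\lambda^{1+2/\Delta}.$$

For small $Z$, take $\lambda=(\|Z\|^2/2C)^{\Delta/2}$. This gives $G(Z)\ge c\|Z\|^{\Delta+2}$. ∎

**Proof of Lemma 3.2** The construction uses the classical sensitivity of the eigenvalues of a Jordan block. Let $V_0=\mathrm{span}(e_1,e_{\ell+1},\dots,e_p)$ and $\Pi=I-P_{V_0}$. Define $K$ by $(Kx)_i=x_{i+2}$ for $i\le\ell-2$, and $(Kx)_i=0$ otherwise. Put

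$$A=I-K/4,\qquad \Gamma_0=I-\Pi/4,\qquad S_0=A+A^T-\Gamma_0,\qquad Q_0=A^TA .$$

Then $S_0\succeq I/2$, $Q_0\succ0$, and (4) holds. This $\Gamma_0$ differs from $P_{V_0}/4$ by $3I/4$, which only shifts the objective by a constant.

Let $\gamma=B^T\Gamma_0B$ and $a=B^TAB$. By (4),

$$s-\gamma=(a-\gamma)+(a-\gamma)^T=-(a-s)-(a-s)^T .$$

Since $a-\gamma=B^T(AB-B\gamma)$ and $a-s=B^T(AB-Bs)$, the norms $\|AB-Bs\|$ and $\|AB-B\gamma\|$ are within a factor $3$ of each other. Therefore, up to constant factors,

$$-F_0(V)\asymp\|KB-BU\|^2,\qquad U=B^T\Pi B. \tag{10}$$

In particular, $F_0(V_0)=0$.

First we prove growth. Choose $B$ so that $U=\mathrm{diag}(u_1,\dots,u_k)$. Then $0\le u_j\le1$ and $d(V,V_0)^2=2\sum_ju_j$. Let $x$ be a column with $u=\|\Pi x\|^2>0$, and let $r=ux-Kx$. As $K$ is nilpotent,

$$x=\sum_{j\ge0}u^{-j-1}K^jr .$$

If $\ell$ is even, then $K^{\ell/2}=0$, so $1=\|x\|\le\ell u^{-\ell/2}\|r\|$. If $\ell$ is odd, then $\Pi K^{(\ell-1)/2}=0$, so $\sqrt u\le\ell u^{-(\ell-1)/2}\|r\|$. In both cases, $\|r\|\ge u^{\ell/2}/\ell$. By (10),

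$$-F_0(V)\ge c\sum_ju_j^\ell\ge c'd(V,V_0)^{2\ell},$$

which also proves uniqueness.

Next we prove flatness. Let $x(t)$ be the unit vector along $\sum_{i=1}^\ell t^{i-1}e_i$, and let $V(t)=\mathrm{span}(x(t),e_{\ell+1},\dots,e_p)$. Then

$$\|\Pi x(t)\|^2=1-\frac{1-t^2}{1-t^{2\ell}}=t^2+O(t^{2\ell}),\qquad Kx(t)-t^2x(t)=O(|t|^\ell).$$

The other columns contribute nothing to (10). Hence $-F_0(V(t))=O(t^{2\ell})$. ∎

**Proof of Lemma 3.3** We use a chain of powers, as in the standard examples for Łojasiewicz exponents [10], and spend three quadratic equations on each link. The variables are $\tau$ and, for $l=1,\dots,L$, scalars $t_l,a_l,b_l$ and a vector $x_l\in\mathbb R^{m-1}$. Set $x_{l,0}=1$, $x_{l,m}=0$ and $t_{L+1}=0$.

We require the sum of squares of all variables to equal $2t_1$, which defines a translated unit sphere. On this sphere, consider the equations

$$b_l=\|x_l\|^2,\qquad a_l=t_l(1+b_l)-2\sum_{i=1}^{m-1}x_{l,i}x_{l,i-1},\qquad t_{l+1}=b_l+t_la_l. \tag{11}$$

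There are $3L\le\binom{k-1}2$ equations in $\nu=L(m+2)+1$ variables. Since $L\le k^2/6$ and $m+2\le4p/k^3$, we have $k(\nu+1)\le2p/3+2k\le p$. So Lemma 2.1 applies.

The equations (11) imply

$$t_{l+1}=\sum_{i=1}^m(x_{l,i}-t_lx_{l,i-1})^2 .$$

Thus $t_{l+1}=0$ forces $x_{l,i}=t_l^i$ for all $i\le m$, and then $t_l=0$. By induction $t_1=0$, and the sphere equation makes all variables zero. The origin does solve (11), so $F_0$ has a unique maximizer.

Now put $x_{l,i}=t_l^i$ for $i<m$, put $t_{l+1}=t_l^{2m}$ for $l<L$, and define $b_l,a_l$ by (11). These are polynomials in $t_1$ that vanish at $0$. The sphere equation becomes $2t_1=\tau^2+O(t_1^2)$. It has an analytic solution $t_1=O(\tau^2)$, which gives a curve on the sphere with nonzero velocity.

Along this curve, every equation in (11) holds except the last one for $l=L$. Its residual is $t_L^{2m}=O(\tau^{2(2m)^L})$. The inequality in Lemma 2.1 completes the proof. ∎

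**Proof of Lemma 3.4** We mix three components at different scales, so that each one controls one of $Q$, $S$ and $\Sigma$. We then choose the response to obtain $\Gamma$.

*An auxiliary vector.* Fix a unit vector $v\in V_0$. Choose an orthonormal basis $w_1,\dots,w_p$ such that the numbers $\mu_j=\sqrt{p/2}\,v^Tw_j$ are positive and distinct. Let $T$ be the equal mixture of the $2p$ Gaussians $N(\pm\sqrt{p/2}\,w_j,I/2)$. It is symmetric and has covariance $I$. For $a\in\mathbb R^p$,

$$E\big(a^TT\sin(tv^TT)\big)=\frac{e^{-t^2/4}}p\sum_j\Big(\sqrt{p/2}\,a^Tw_j\sin(\mu_jt)+\frac{a^Tv}2\,t\cos(\mu_jt)\Big).$$

The functions $\sin(\mu_jt)$ and $t\cos(\mu_jt)$ are linearly independent, so this vanishes for all $t$ only if $a=0$. Hence there are $t_1,\dots,t_p$ such that the matrix $M$ with columns $E(T\sin(t_jv^TT))$ is invertible.

*The predictors.* Let $\Lambda=(\Lambda_1,\Lambda_2,\Lambda_3)$ range over a small closed ball of triples of positive definite matrices of trace one, centered at

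$$\Lambda^0=(Q_0/\mathrm{tr}\,Q_0,\ S_0/\mathrm{tr}\,S_0,\ I/p).$$

For large $R$, let $X$ be the equal mixture of

$$X_1\sim N(0,R^{1-p}\Lambda_1),\qquad X_2\sim N(0,R^2\Lambda_2),\qquad X_3=R^2\Lambda_3^{1/2}T .$$

All estimates below are uniform in $\Lambda$ as $R\to\infty$. Clearly $\Sigma=R^4(\Lambda_3+o(1))/3$. Write $S=\frac19\sum S_{ij}$ and $Q=\frac19\sum Q_{ij}$, where $X$ and $X'$ in (1) come from components $i$ and $j$.

The densities of $X_2$ and $X_3$ are bounded by $O(R^{-p})$ and $O(R^{-2p})$. By the integrability of the kernel, $Q_{ij}=O(R^{-p})$ unless $i=j=1$. By its continuity at $0$, $Q_{11}=R^{1-p}(\Lambda_1+o(1))$.

We also have $S_{1j}=O(R^{1-p})$. The matrices $S_{23}$ and $S_{33}$ are $O(R^{4-2p})$, which is $O(R^{1-p})$ because $p\ge3$. The inequality $\mathrm{tr}\,S_{ij}\le2\,\mathrm{tr}\,S_{ji}+4\,\mathrm{tr}\,Q_{ij}$ gives the same bound for $S_{21}$, $S_{31}$ and $S_{32}$. Finally, with $f$ the density of $N(0,\Lambda_2)$,

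$$R^{p-2}S_{22}=\iint\phi(\|u\|)f(z)f(z+u/R)\,zz^T\,dz\,du\ \longrightarrow\ \int\phi(\|u\|)du\int f(z)^2zz^Tdz ,$$

and the limit is a positive multiple of $\Lambda_2$.

Therefore the continuous map $\Psi_R(\Lambda)=(Q/\mathrm{tr}\,Q,\ S/\mathrm{tr}\,S,\ \Sigma/\mathrm{tr}\,\Sigma)$ tends uniformly to the identity. For large $R$, the map $\Lambda\mapsto\Lambda^0+\Lambda-\Psi_R(\Lambda)$ sends the ball into itself. Brouwer's theorem gives $\Lambda^R$ with $\Psi_R(\Lambda^R)=\Lambda^0$, and $\Lambda^R\to\Lambda^0$. With this choice, the first three equations in (6) hold exactly, with $c_1/c_2=O(1/R)$ and $c_3=O(R^4)$.

*The response.* Let $h=(h_1,\dots,h_p)^T$, where $h_j(x)=\sin(t_j\sqrt p\,v^Tx/R^2)$. The first two components contribute $O(R)$ to $M_R=E(Xh(X)^T)$. Hence

$$M_R=\frac{R^2}{3\sqrt p}\big(M+o(1)\big).$$

Put $C=\big((p+1)\eta c_1c_3\Gamma_0/c_2\big)^{1/2}=O(R^{3/2})$ and $g=(M_R^{-1}C)^Th$. Then $E(Xg(X)^T)=C$. The components $g_1,\dots,g_p$ are odd, and they are bounded by $1/2$ once $R$ is large. Fix such an $R$. With $g_0(x)=\frac12\exp(-\|P_{V_0}x\|^2)$, define

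$$P\big(Y=(j,\pm)\mid X\big)=\frac{1\pm g_j(X)}{2p+2},\qquad j=0,\dots,p. \tag{12}$$

Since $X$ is symmetric, the slices $(0,\pm)$ have mean zero. For $j\ge1$, the slice $(j,\pm)$ has probability $1/(2p+2)$ and mean $\pm C_j$, where $C_j$ is the $j$-th column of $C$. So $\Gamma=CC^T/(p+1)$, as required.

The probabilities (12) depend only on $P_{V_0}X$. If $Y$ is independent of $X$ given $P_VX$, then $g_0$ is constant along $V^\perp$, because $g_0$ is continuous and $X$ has a positive density. This forces $V\supseteq V_0$. Hence $V_0$ is the SDR subspace. ∎

**Proof of Lemma 3.5** The objective is jointly smooth in $V$ and the four matrices, and $\mathcal G_{pk}$ is compact. So $\hat F-F$ has $C^2$ norm $O_P(n^{-1/2})$. In particular, there is $L_n=O_P(n^{-1/2})$ such that

$$\big(\hat F(\hat V)-\hat F(V_0)\big)+\big(F(V_0)-F(\hat V)\big)\le L_n\,d(\hat V,V_0). \tag{13}$$

Both terms on the left are nonnegative. Keeping the second gives $c\,d(\hat V,V_0)^{\kappa-1}\le L_n$, which proves (a).

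For (b), let $V(t)$ be the flat curve, with $F(V_0)-F(V(t))\le C_0|t|^\kappa$ for small $t$ and some $C_0>0$. Let $\dot P\ne0$ be the derivative of $P_{V(t)}$ at $0$, and let $e_n(t)=(\hat F-F)(V(t))$. We first show that $\sqrt n\,e_n'(0)$ has a nondegenerate normal limit.

The delta method and Hoeffding's projection of U-statistics [9] give

$$e_n'(0)=\frac1n\sum_i\psi(x_i,y_i)+o_P(n^{-1/2}),$$

where $\psi$ is centered and square integrable. Only $\hat\Gamma$ involves the responses. Since $EX=0$, its influence function is $xm_y^T+m_yx^T-m_ym_y^T-\Gamma$, where $m_y=E(X|Y=y)$. As $\Sigma=c_3I$,

$$\psi(x,y)=c_3^{-1}\big(2x^T\dot Pm_y-m_y^T\dot Pm_y\big)+\psi_0(x)$$

for some function $\psi_0$. Hence

$$\psi(x,(j,+))-\psi(x,(j,-))=4c_3^{-1}x^T\dot PC_j .$$

From $\dot P=\dot PP_{V_0}+P_{V_0}\dot P$, we get $\dot PP_{V_0}\ne0$. Since $V_0\subseteq\mathrm{range}(\Gamma)=\mathrm{range}(C)$, some $\dot PC_j$ is nonzero. The probabilities (12) are bounded below, so $\psi$ has positive variance.

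Given $\varepsilon>0$, we can therefore choose $b,b'>0$ such that, for large $n$, the inequalities

$$|e_n'(0)|\ge bn^{-1/2},\qquad L_n\le b'n^{-1/2},\qquad |e_n''|\le b'n^{-1/2}\ \text{ near }0$$

hold together with probability at least $1-\varepsilon$. On this event, choose $t$ with the sign of $e_n'(0)$ and with $|t|^{\kappa-1}=bn^{-1/2}/(4C_0)$. For large $n$,

$$\hat F(\hat V)-\hat F(V_0)\ge\hat F(V(t))-\hat F(V_0)\ge\frac{b|t|}{\sqrt n}-\frac{b't^2}{2\sqrt n}-C_0|t|^\kappa\ge\frac{b|t|}{2\sqrt n}.$$

Keeping the first term of (13) gives $d(\hat V,V_0)\ge b|t|/(2b')$, which is a constant times $n^{-1/(2\kappa-2)}$. ∎

## 7 Conclusion

The root-n convergence of the manifold regularization does not always pass to the estimated subspace. Under uniqueness alone, the worst-case rate is $n^{-1/p^{\Theta(k^2)}}$ for $p\ge\max(3,k^4)$. A slow rate can occur even when the standard SIR is root-n consistent for the same subspace. Under ETH, the quantity $p^{\Theta(k^2)}$ also governs the cost of global optimization. Both effects come from the separate normalization of the penalty.

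We have not determined the constants in (7), or the order of $\alpha(p,k)$ when $p$ is comparable to $k$. It also remains open whether the rate in Theorem 3.1 is the slowest one compatible with consistency of the standard SIR.
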